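# Sharp Worst-Case Constants for Greedy Approximation of Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's greedy algorithm minimizes a convex loss over the convex hull of a dictionary by optimizing jointly over a new atom and its weight. We ask what this exact step gains over the linearized step of Frank and Wolfe, and whether a more careful step could gain more. Suppose that the loss has an $L$-Lipschitz gradient and the dictionary has diameter $D$, in an arbitrary norm and dimension. We show that the exact step has error at most $LD^2/(k+3)$, half of the known bound. No deterministic forward selection method that evaluates $o(k)$ new atoms at a time has a smaller worst-case leading constant, even if it refits all weights. The linearized step with exact line search has worst-case error asymptotic to $LD^2/k$ over Euclidean norms, and to $2LD^2/k$ over all norms.

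## 1 Introduction

Many learning methods assemble a predictor by adding simple components, or atoms, one at a time. Each atom has to be found, stored and evaluated. It is therefore useful to know how the effort spent on choosing an atom affects the number of atoms needed.

Building on work of Jones [9], Barron [2], and Lee, Bartlett and Williamson [10] on the squared loss, Zhang [15] analyzed a greedy algorithm for general convex losses. Each step minimizes the loss itself over the new atom and its weight. He proved the error bound $8M/(k+3)$, where $M$ bounds the Hessian, and he interpreted sample reweighting in boosting as an approximation to this exact step.

The usual cheap substitute for the exact step is to choose the atom from the gradient, as in the Frank–Wolfe algorithm [5]. Clarkson [4] and Jaggi [8] showed that this gives essentially the same guarantee. For a loss with an $L$-Lipschitz gradient and a dictionary of diameter $D$, both analyses give $2LD^2/k$ to leading order. The standard lower bound is $LD^2/(4k)$, and it applies to every combination of $k$ atoms [3, 4, 8]. These results do not say whether the exact step is worth anything, or whether refitting the weights or looking ahead would be worth more.

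In this paper, we answer both questions. The table gives the limit of $k/(LD^2)$ times the worst-case error, with no restriction on the dimension. Forward selection is defined in Section 2.

| Method | Euclidean norms | All norms |
|---|---|---|
| Best combination of $k$ atoms | $1/4$ (known) | $1/4$ |
| Best deterministic forward selection with lookahead $o(k)$ | $1$ | $1$ |
| Exact greedy step | $1$ | $1$ |
| Linearized step with exact line search | $1$ | $2$ |

Thus the exact step is asymptotically optimal among these forward selection methods. The linearized step matches it in Euclidean spaces, but needs twice as many iterations in the worst norm.

The closest work on constants that we know of is [14], which computes the Euclidean worst case of Frank–Wolfe numerically for preset step sizes. The recent lower bounds in [7, 13] concern the order of convergence on curved sets. Our proofs use Maurey's sampling argument [12], the standard device of symmetrizing with an independent copy, a resisting oracle built from a smoothed maximum as in [6], and interpolation by a convex envelope of quadratics as in [1].

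Section 2 describes the algorithms. Upper bounds are proved in Section 3 and matching lower bounds in Section 4. Section 5 returns to the three applications in [15], and Section 6 concludes.

## 2 General algorithms

Let $S$ be a compact set of atoms in a finite-dimensional space $V$. Let $f$ be convex and continuously differentiable on the convex hull $\mathrm{co}(S)$, with a minimizer $v^*$ there. We write $\Delta f(v)=f(v)-f(v^*)$. Both of the following algorithms start from some $v^0\in\mathrm{co}(S)$ and set
$$v^k=(1-\alpha_k)v^{k-1}+\alpha_k\bar v_k .$$

**Algorithm 2.1 (Exact step [15])** Choose $\bar v_k\in S$ and $\alpha_k\in[0,1]$ jointly to minimize $f(v^k)$.

**Algorithm 2.2 (Linearized step [5])** Choose $\bar v_k\in S$ to minimize $\bar v_k^T\nabla f(v^{k-1})$. Then choose $\alpha_k\in[0,1]$ to minimize $f(v^k)$.

We call $(f,S)$ an *$(L,D,R)$-problem* if $V$ has a norm in which:

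- $f$ is convex on $V$ and $\|\nabla f(v)-\nabla f(v')\|_*\le L\|v-v'\|$ on $V$;
- $S$ has diameter at most $D$ and lies in a ball of radius $R$.

We assume $D/2\le R\le D$, which loses no generality, and put
$$B=\min(LD^2,\,2LR^2).$$
The choice $R=D$ imposes no condition beyond the diameter, and gives the table above.

A *forward selection method with lookahead $r\ge1$* is given $L,D,R$ and a list of labels for a finite set of atoms. It selects atoms one after another. At any time it may see the selected atoms. It may also see the loss, as a function of the weights, of every convex combination of the selected atoms and at most $r$ others. It has no other information, and its computation is unlimited. After $k$ selections it outputs any point in the convex hull of the selected atoms.

Lookahead $1$ already reveals $(u-v)^T\nabla f(v)$ for every atom $u$ and every $v$ in the current hull. It therefore covers both algorithms above, started at an atom and with ties broken by label. It also covers their variants with preset steps, away steps or complete refitting.

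## 3 Approximation bounds

We use the following standard fact [11, Theorem 2.1.5].

**Proposition 3.1** *In an $(L,D,R)$-problem, all $v,v'\in V$ satisfy*
$$\frac1{2L}\|\nabla f(v')-\nabla f(v)\|_*^2\le f(v')-f(v)-(v'-v)^T\nabla f(v)\le\frac L2\|v'-v\|^2 .$$

The exact step needs smoothness only inside $\mathrm{co}(S)$. Let $C$ be the least constant such that
$$(u-u')^T\big[\nabla f(v+t(u-u'))-\nabla f(v)\big]\le Ct$$
whenever $u,u'\in S$, $t\ge0$, and both arguments lie in $\mathrm{co}(S)$. In an $(L,D,R)$-problem, $C\le LD^2$. When $f$ has a continuous positive semidefinite Hessian on $\mathrm{co}(S)$, we also use the constant of [15],
$$M=\sup_{v,v'\in\mathrm{co}(S)}v^T\nabla^2f(v')v ,$$
which satisfies $C\le4M$.

**Lemma 3.1** *Let $\beta$ be any of the following:*

*(a) $\beta=C$, if this is finite;*

*(b) $\beta=2LR^2$, in an $(L,D,R)$-problem;*

*(c) $\beta=2M$, if $M$ is defined and $0\in\mathrm{co}(S)$.*

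*Let $X$ be a finitely supported random atom with mean $\mu$. Then for all $v\in\mathrm{co}(S)$ and $\eta\in[0,1]$,*
$$Ef((1-\eta)v+\eta X)\le f((1-\eta)v+\eta\mu)+\beta\eta^2/4 .$$

*Proof.* (a) For $0\le t\le\eta$, put
$$z_t(X)=(1-\eta)v+(\eta-t)\mu+tX\in\mathrm{co}(S),\qquad \psi(t)=Ef(z_t(X)).$$
Let $X'$ be an independent copy of $X$. Since $z_t(X)-z_t(X')=t(X-X')$, we have
$$\begin{aligned}\psi'(t)&=E\,(X-\mu)^T\nabla f(z_t(X))\\&=\tfrac12E\,(X-X')^T\big[\nabla f(z_t(X))-\nabla f(z_t(X'))\big]\le Ct/2 .\end{aligned}$$
Integrating over $[0,\eta]$ gives the claim.

(b) Let $c$ be the center of the ball, and put $z=(1-\eta)v+\eta c$. By Proposition 3.1,
$$Ef(z+\eta(X-c))\le f(z)+\eta(\mu-c)^T\nabla f(z)+LR^2\eta^2/2 .$$
By convexity, the first two terms on the right sum to at most $f(z+\eta(\mu-c))$.

(c) Repeat (b) with $c=0$. The segment from $z$ to $z+\eta X$ lies in $\mathrm{co}(S)$, so the Taylor remainder is at most $M\eta^2/2$. □

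**Theorem 3.1** *With $\beta$ as in Lemma 3.1, Algorithm 2.1 satisfies*
$$\Delta f(v^k)\le\frac{\beta}{k+3}\qquad(k\ge1).$$
*In particular, the error is at most $B/(k+3)$ in an $(L,D,R)$-problem, and at most $4M/(k+3)$ whenever $M$ is defined.*

*Proof.* Take $X$ with mean $v^*$. The exact step does at least as well as a random atom. Hence Lemma 3.1 and convexity give
$$\Delta f(v^k)\le(1-\eta)\Delta f(v^{k-1})+\beta\eta^2/4\qquad(0\le\eta\le1).$$
The choice $\eta=1$ proves the case $k=1$. If $\Delta f(v^{k-1})\le\beta/(k+2)$, then $\eta=2/(k+2)$ gives
$$\Delta f(v^k)\le\frac{\beta(k+1)}{(k+2)^2}\le\frac{\beta}{k+3}.\qquad\square$$

The same proof applies when each step adds the best average of $r$ atoms. Replace $r$ copies of $v^*$ by independent copies of $X$, one at a time, and apply Lemma 3.1 with step $\eta/r$ each time. This replaces $\beta$ by $\beta/r$. Taking $\alpha_1=1$, we obtain a method with lookahead $r$ whose error with $k$ atoms is at most
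$$\frac{B}{k+3r}\qquad\text{whenever $r$ divides $k$.}\tag{1}$$

For $r=k$, this shows that some combination of $k$ atoms has error at most $B/(4k)$. The simplex example of [4, 8] shows that this value is optimal. Indeed, let $f=\frac L2\|\cdot\|_2^2$ and $S=\{\lambda e_1,\dots,\lambda e_n\}$, with $\lambda=\min(R,D/\sqrt2)$. Every combination of $k$ atoms then has error at least $\frac B4(\frac1k-\frac1n)$.

Lemma 3.1 concerns the loss of an average atom, so it says nothing about the atom chosen by the gradient. For the linearized step we compare consecutive gradients instead.

**Theorem 3.2** *In an $(L,D,R)$-problem, Algorithm 2.2 satisfies*
$$\Delta f(v^k)\le\frac{2LR^2}{k}\Big(1+\frac4{\sqrt k}\Big)^2\qquad(k\ge1).$$
*If the norm is Euclidean, $2LR^2$ can be replaced by $B$.*

*Proof.* Scale $f$ so that $2LR^2=1$. Write $\Delta_j=\Delta f(v^j)$ and $g_j=\nabla f(v^j)$, and let $c$ be the center of the ball. We may assume $\Delta_k>0$. Then $\Delta_0\ge\dots\ge\Delta_k>0$ and $\alpha_1,\dots,\alpha_k>0$. Proposition 3.1 and the choice of $\bar v_1$ give $\Delta_1\le\Delta f(\bar v_1)\le\frac L2(2R)^2=1$.

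The line search gives $(v^{j-1}-v^j)^Tg_j\ge0$ and $(\bar v_j-v^j)^Tg_j=0$. The latter also holds when $\alpha_j=1$, since then $v^j=\bar v_j$. The choice of atom gives $(\bar v_j-v^*)^Tg_{j-1}\le0$. Therefore
$$\Delta_j\le(v^j-v^*)^Tg_j\le(\bar v_j-v^*)^T(g_j-g_{j-1}).$$

Put $s_j=(c-v^*)^T(g_j-\nabla f(v^*))$. The left inequality of Proposition 3.1, based at $v^j$ and at $v^*$ respectively, gives
$$R\|g_j-g_{j-1}\|_*\le\sqrt{\Delta_{j-1}-\Delta_j},\qquad |s_j|\le\sqrt{\Delta_j}.$$
Splitting $\bar v_j-v^*$ at $c$, we obtain
$$\Delta_j\le\sqrt{\Delta_{j-1}-\Delta_j}+s_j-s_{j-1}.$$
Let $t_j=\Delta_j^{-1/2}$, and multiply by $t_jt_{j-1}$:
$$\frac{t_{j-1}}{t_j}\le\sqrt{t_j^2-t_{j-1}^2}+t_jt_{j-1}(s_j-s_{j-1}).\tag{2}$$

We sum (2) over $1\le j\le k$. Since $t_j\ge1$ for $j\ge1$, the left side is at least $1-(t_j-t_{j-1})$, and its sum is at least $k-t_k$. By Cauchy–Schwarz, the square roots sum to at most $\sqrt k\,t_k$. Since $|t_js_j|\le1$, the last terms sum to
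$$t_{k-1}t_ks_k-t_1t_0s_0-\sum_{j=1}^{k-1}t_js_j(t_{j+1}-t_{j-1})\le2t_{k-1}+t_k-t_0\le3t_k .$$
Thus $k\le(\sqrt k+4)t_k$, which is the stated bound.

For the last claim, Jung's theorem places every Euclidean set of diameter $D$ in a ball of radius $D/\sqrt2$. □

## 4 Lower bounds

### 4.1 Forward selection

We construct a problem in which all unselected atoms look alike, although some are much more useful than others.

Let $K$ be the number of selections, and let $r=o(K)$. Fix $\epsilon\in(0,1)$. The $o(\cdot)$ terms below refer to $K\to\infty$ with $\epsilon$ fixed, and are uniform in all indices and weights. Put
$$m=\max(K^{3/4},\sqrt{rK}),\qquad\rho=1-\frac1m,\qquad\kappa=K^{-1/6},$$
$$\tau_j=\frac{2(1-\epsilon)}{j+\epsilon K}\qquad(0\le j\le K).$$
Then $r=o(m)$, $m=o(K)$, and $\tau_0\le(1+1/\epsilon)\tau_K$.

In the Euclidean space $\mathbb R^{2K}\times\mathbb R^{2K}$, take the atoms
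$$u_i=\Big(e_i,\ \frac1{\kappa m}\sum_{l>i}e_l\Big),\qquad1\le i\le2K .$$
The second components have squared norm at most $2K^{-1/6}$. Hence the atoms lie in a ball of radius $1+o(1)$ and have diameter $\sqrt2+o(1)$.

Let $p_j=\sum_{l\le j}\rho^{j-l}e_l$, with $p_0=0$. For $0\le j\le K$ and $I\subset\{j+1,\dots,2K\}$ with $|I|\le r$, define
$$g_{j,I}=\tau_j\Big(p_j+\sum_{l\in I}e_l,\ \kappa p_j\Big).$$
For $i\le j$ we have $\rho^{j-i}+\frac1m\sum_{i<l\le j}\rho^{j-l}=1$. It follows that
$$g_{j,I}^Tu_i=\begin{cases}\tau_j&\text{if }i\le j\text{ or }i\in I,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let $G_k$ be the convex hull of the vectors $g_{j,I}$ with $j\le k$, and set
$$f_k(v)=\max_{g\in G_k}\Big(g^Tv-\tfrac12\|g\|^2\Big).$$
This function is convex. Its gradient is the maximizer, namely the projection of $v$ onto $G_k$, and is therefore $1$-Lipschitz. Our loss is $f=f_K$.

**Lemma 4.1** *For large $K$, the following holds for all $0\le k\le K$. Let $v=\sum_iw_iu_i$ be a convex combination with at most $r$ nonzero weights of index greater than $k$. Then $f(v)=f_k(v)$, and this value is unchanged by permuting the weights of index greater than $k$.*

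*Proof.* The set $G_k$ is invariant under permutations of the coordinates $l>k$ of its first component. By (3), $f_k$ therefore has the stated symmetry. It remains to show that the projection $g$ of $v$ onto $G_k$ is also its projection onto $G_K$.

For $l>k$, let $\xi_l$ be the $l$th coordinate of the first component of $g$. Setting this coordinate to zero keeps $g$ in $G_k$. Since $g$ is the nearest point to $v$, we must have $0\le\xi_l\le w_l$. Also $\sum_{l>k}\xi_l\le r\tau_0$. Define
$$a=(p_k,\kappa p_k)^Tg\ge0,\qquad Z=1-a-\sum_{l>k}\xi_l .$$

For $i\le k$, we have $p_k^Tp_i\le\rho^{k-i}/(1-\rho^2)$. Once $m\le\epsilon K$, we also have $\tau_{i+1}/\tau_i\ge\rho$, and hence $\tau_i\rho^{k-i}\le\tau_k$. Bounding $a$ by its maximum over the generators of $G_k$ gives
$$a\le\frac{(1+\kappa^2)\tau_k}{1-\rho^2}+r\tau_0 .$$
Since $r\tau_0=o(m\tau_k)$ and $m\tau_k=o(1)$, it follows that
$$\frac{a+r\tau_0}{m}\le\Big(\frac12+o(1)\Big)\tau_k,\qquad Z=1-o(1).\tag{4}$$

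Let $T=\{l>k:w_l>0\}$. Then $g_{k,T}\in G_k$, so (3) and the projection inequality give
$$\tau_kZ=g_{k,T}^T(v-g)\le g^T(v-g).\tag{5}$$
Now take a generator $g_{j,I}$ with $j>k$. The second component of $g$ vanishes beyond coordinate $k$. Hence
$$\begin{aligned}\frac{g_{j,I}^T(v-g)}{\tau_j}&=\sum_{l\le k}w_l+\sum_{l\in(k,j]\cup I}(w_l-\xi_l)-\rho^{j-k}a+\sum_{k<l\le j}(1-\rho^{j-l})\xi_l\\&\le Z+\frac{j-k}{m}(a+r\tau_0).\end{aligned}$$
On the other hand,
$$\frac{\tau_kZ}{\tau_j}=Z+(j-k)\frac{\tau_kZ}{2(1-\epsilon)} .$$
By (4), the last expression is the larger of the two when $K$ is large. With (5), this shows that $g'^T(v-g)\le g^T(v-g)$ for every generator $g'$ of $G_K$. Thus $g$ is the projection onto $G_K$. □

**Theorem 4.1** *Fix $L,D,R$, and let $r=o(K)$. For every deterministic forward selection method with lookahead $r$ and $K$ selections, there is a Euclidean $(L,D,R)$-problem with $2K$ atoms on which its error is at least $(1-o(1))B/K$.*

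*Proof.* Multiply the atoms by $\lambda$ and replace $f$ by $L\lambda^2f(\cdot/\lambda)$. For a suitable $\lambda=(1-o(1))\min(R,D/\sqrt2)$, this gives an $(L,D,R)$-problem. It multiplies all errors by $(1-o(1))B/2$, so we may compute in the original units.

We assign atoms to labels while the method runs. The $k$th distinct label that it selects becomes $u_k$. When $k$ labels have been assigned, we answer all queries using $f_k$. At the end, we assign the remaining labels arbitrarily. By Lemma 4.1, the answers do not depend on the later assignments, and they all agree with $f$. The method therefore behaves in the same way on this fixed problem.

Its output $v$ lies in $\mathrm{co}\{u_1,\dots,u_K\}$. By (3),
$$f(v)\ge\tau_K-\tfrac12\|g_{K,\emptyset}\|^2\ge\tau_K-m\tau_K^2=(1-o(1))\tau_K .$$
At the average of $u_{K+1},\dots,u_{2K}$, equation (3) gives $f\le r\tau_0/K=o(\tau_K)$. The error is thus at least
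$$(1-o(1))\frac{2(1-\epsilon)}{(1+\epsilon)K}.$$
Since $\epsilon$ is arbitrary, the theorem follows. □

By (1), the condition $r=o(K)$ cannot be relaxed to $r\le\delta K$ for any fixed $\delta>0$.

### 4.2 The linearized step

Theorem 4.1 matches Theorem 3.1, and matches Theorem 3.2 for Euclidean norms. For general norms we need a second example, which we obtain by interpolation.

**Lemma 4.2** *Let $q_i$ be finitely many strictly convex quadratics on a normed space, with a common affine minorant and with $h^T\nabla^2q_i\,h\le\Lambda\|h\|^2$ for all $h$. Then the largest convex function $f\le\min_iq_i$ has a $\Lambda$-Lipschitz gradient.*

*Suppose also that the tangent plane $\ell$ of $q_j$ at $z$ lies strictly below every other $q_i$. Then $f\ge\ell$, with equality exactly at $z$.*

*Proof.* The value $f(x)$ is the infimum of $\sum_i\lambda_iq_i(x_i)$ over convex combinations $\sum_i\lambda_ix_i=x$. Shifting every $x_i$ by $\pm h$ gives
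$$f(x+h)+f(x-h)-2f(x)\le\Lambda\|h\|^2 .$$
Every mollification of $f$ inherits this inequality and convexity. By Cauchy–Schwarz for its Hessian, it has a $\Lambda$-Lipschitz gradient. This property passes to the limit $f$.

For the second claim, there is $\delta>0$ such that $q_i(x)\ge\ell(x)+\delta\|x-z\|_2^2$ for all $i$ and $x$. The right side is convex, so it is at most $f(x)$. Finally, $f(z)\le q_j(z)=\ell(z)$. □

**Theorem 4.2** *Fix $L,D,R$. For each $k$ there are an $(L,D,R)$-problem and a starting atom for which all choices in the first $k$ steps of Algorithm 2.2 are unique, and*
$$\Delta f(v^k)\ge(1-o(1))\,2LR^2/k .$$

*Proof.* By scaling, we may take $L=R=1$ and $1\le D\le2$. Fix $\epsilon\in(0,1/4)$ and a large integer $n$ depending only on $\epsilon$. Index coordinates by $n,\dots,N$, where $N=n+k$, and let $S=\{0,e_n,\dots,e_N\}$. Define the norms
$$|x|=\max\Big(\sum_ix_i^+,\sum_ix_i^-\Big),\qquad\|x\|=\max\Big(|x|,\frac D2\|x\|_1\Big).$$
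In the second norm, $S$ lies in the unit ball and has diameter $D$.

We prescribe the gradient at $e_j$ to be $g_j=2(1+\epsilon)d_j/j$, where
$$d_j(i)=\begin{cases}(1-\epsilon)^{j-1-i}&i<j,\\1&i=j,\\-\epsilon&i=j+1,\\0&i>j+1.\end{cases}$$
Let $\ell_j(x)=g_j^Tx-2\epsilon/j$. Then $\ell_j(e_j)=2/j$, and also $\ell_j(e_{j-1})=2/j$ for $j>n$. For $i<N$, put
$$\sigma_i=\frac{2}{\sqrt{i(i+1)}},\qquad b_i=\frac{g_{i+1}-g_i}{\sigma_i},$$
and let $b_N=0$. Consider the quadratics $q_0(x)=\frac\epsilon2\|x\|_2^2$ and
$$q_i(x)=\ell_i(x)+\tfrac12\big(b_i^T(x-e_i)\big)^2+\tfrac\epsilon2\|x-e_i\|_2^2,\qquad n\le i\le N .$$

We claim that $q_i>\ell_j$ everywhere whenever $i\ne j$. For $j=i+1$, this follows from
$$q_i(x)-\ell_{i+1}(x)=\tfrac12\big(\sigma_i-b_i^T(x-e_i)\big)^2+\tfrac\epsilon2\|x-e_i\|_2^2>0 .$$
If $j\ge i+2$, then $\ell_j(e_i)\le2(1-\epsilon^2)/i$. If $j<i$, then $\ell_j(e_i)\le-2\epsilon/j$. In both cases,
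$$q_i-\ell_j\ge\frac{2\epsilon^2}{\min(i,j)}-\frac{\|g_i-g_j\|_2^2}{2\epsilon}.$$
This is positive for large $n$, because $\|g_j\|_2=O_\epsilon(1/j)$. Similarly, $q_0-\ell_j\ge2\epsilon/j-\|g_j\|_2^2/(2\epsilon)>0$.

Next we bound the Hessians. The entries of $d_{i+1}-d_i$ lie in $[-\epsilon,1+\epsilon]$, and $b_i=(1+\epsilon)(d_{i+1}-d_i)+O(1/n)$ entrywise. Hence $|b_i^Th|\le(1+4\epsilon)|h|$ for large $n$. Since $\|h\|_2^2\le2|h|^2$ and $|h|\le\|h\|$, Lemma 4.2 applies with
$$\Lambda=(1+4\epsilon)^2+2\epsilon .$$
It gives a function $f$ with $f(0)\le0$ and $f\ge\ell_j$, with equality exactly at $e_j$. In particular, $\nabla f(e_j)=g_j$.

Start the algorithm at $e_n$. At $e_{j-1}$, the only atom on which the gradient is negative is $e_j$. On the segment joining these two points, $\ell_j$ is constant, so the line search ends at $e_j$. Thus $v^k=e_{n+k}$, and $\Delta f(v^k)\ge2/(n+k)$. Replacing $f$ by $f/\Lambda$ and taking $\epsilon$ arbitrarily small proves the theorem. □

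The worst-case constants of the two steps are therefore $\min(LD^2,2LR^2)$ and $2LR^2$. They differ exactly when $R>D/\sqrt2$, that is, when the dictionary is allowed to violate Jung's Euclidean inequality.

## 5 Examples

In all three applications of [15], Theorem 3.1 replaces $8M$ by $2M$. Expectations below are over a finite sample. Our lower bounds concern the whole class of smooth losses, and we do not claim that they hold for these particular losses.

### 5.1 Regression

Let $f(p)=E(y-p(x))^2$ and $S=\{ap(\theta,\cdot):|a|\le A\}$, and put $b^2=\sup_\theta Ep(\theta,x)^2$. In the empirical $L_2$ norm, $L=2$ and $R=Ab$. The exact step has error at most $4A^2b^2/(k+3)$. For the squared loss, the leading constant $4$ goes back to [10]. Theorem 3.2 gives the same leading constant for the linearized step, in place of the standard $16$.

### 5.2 Binary classification and boosting

Let $f(p)=\ln E\exp(-Ap(x)y)$ and $S=\{ap(\theta,\cdot):0\le a\le1\}$, with weak learners in $[-1,1]$. Then $0\in S$ and $M\le A^2$, so the error is at most $2A^2/(k+3)$.

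Suppose that some element of $\mathrm{co}(S)$ has margin $2\gamma>0$ on every example. With $A=\gamma(k+3)/4$, Markov's inequality gives
$$P\big(v^k(x)y\le\gamma\big)\le\exp\Big(-A\gamma+\frac{2A^2}{k+3}\Big)=\exp\Big(-\frac{\gamma^2(k+3)}8\Big).$$
The bound in [15] for the same algorithm has $32$ in place of $8$.

Here the linearized step chooses the weak learner by reweighting the sample. In the supremum norm, $L=A^2$ and $R=1$. Theorem 3.2 therefore gives reweighting the same exponent to leading order.

### 5.3 Mixture density estimation

Let $f(p)=-E\ln p(x)$, with components that are positive on the sample. Now $0\notin\mathrm{co}(S)$, and the gradient is not globally Lipschitz, so only part (a) of Lemma 3.1 applies. The Hessian at $q$ is the form $h\mapsto E[h^2/q^2]$. Since $(p_1-p_2)^2\le p_1^2+p_2^2$ for nonnegative densities, we have $C\le2M$. The greedy likelihood algorithm thus has error at most $2M/(k+3)$.

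## 6 Conclusion

For smooth convex losses in unrestricted dimension, the exact greedy step has the best worst-case leading constant among deterministic forward selection methods with sublinear lookahead. Refitting the weights does not improve this constant. With exact line search, linearizing the step preserves it for Euclidean norms and doubles it over all norms.

The lower-bound instances depend on the number of steps. We have not determined the constant of the linearized step with other step-size rules in general norms, or the best constant in terms of $M$ alone.
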